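# On Learning 3-D Point Objects without Correspondence: A Cube-Root Law for the Worst-Case Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edelman bounded the number of examples needed to learn a $k$-feature object in terms of a dimension equal to $6k$ when feature correspondence is known, and to $nk$ when only the responses of $n$ receptors are available. We show that, for radially nonincreasing blur, these can be replaced by $1$ and by $\kappa=\min\{k^{1/3},\nu^{-1/2}\}$, where $\nu$ is the error scale. For known views and mean absolute error, an improper learner reaches relative accuracy $\alpha$ with confidence $1-\delta$ from $O((\kappa+\log(1/\delta))/(\alpha^2\nu))$ examples. For each fixed blur and small $\alpha,\nu,\delta$, this is optimal up to a constant in the worst case over retinas. The worst-case sample size for uniform convergence is determined to within a factor $O(\log^3 2\kappa)$. Up to logarithms, the upper bound extends to Lipschitz recognizers that must search over an unknown pose.**

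***Index Terms*—Correspondence, discrepancy, learning from examples, object recognition, sample complexity.**

## I. Introduction

### A. Background

An object with many features takes many numbers to describe, and one expects it to take proportionally many examples to learn. Edelman [1] gave this expectation a quantitative form. For 3-D objects made of $k$ point features, he found that

$$m=O\left(\frac1{\alpha^2\nu}\left(\log\frac1\delta+K\log\frac1{\alpha\nu}\right)\right)\tag{1}$$

examples bring the training error close to the true error. Here $K=6k$ if image features can be matched to model features. If the features are instead superimposed on a retina of $n$ receptors, then $K=nk$.

This note shows that the true growth is much slower. With correspondence, the sample size does not depend on $k$. Without it, the worst-case growth is $k^{1/3}$, and it stops when $k$ reaches $\nu^{-3/2}$. The reason is that an object can vary of order $k$ measurements independently only by about $k^{-2/3}$ of the intensity range, and small variations contribute little to the error.

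We use the framework of Haussler [2], as did [1]. Examples are drawn independently from an arbitrary distribution, and losses lie in $[0,1]$. Write $er(f)$ and $\widehat{er}(f)$ for the expected and training losses of $f$, and $opt$ for the infimum of $er$ over the hypothesis class. Throughout, $0<\alpha,\nu,\delta\le1/2$, and the usual measurability conditions are assumed.

**Definition:** Let $d_\nu(r,s)=|r-s|/(\nu+r+s)$. A sample size *suffices for uniform convergence* if, under every distribution, with probability at least $1-\delta$, all hypotheses satisfy $d_\nu(\widehat{er}(f),er(f))\le\alpha$. It *suffices for learning* if some rule, under every distribution, with probability at least $1-\delta$, returns a function $g$ with

$$er(g)-opt\le\alpha\,(\nu+er(g)+opt).$$

The rule may be *improper*: $g$ need not belong to the class.

Bound (1) concerns uniform convergence. Uniform convergence with parameter $\alpha/4$ implies learning with parameter $\alpha$, by any hypothesis of nearly minimal training error.

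### B. Previous Work on Sample Size and Recognition

Li, Long, and Srinivasan [3] reduced the factor $\log(1/\alpha\nu)$ to $\log(1/\nu)$ for classes of finite pseudo-dimension. For binary classification, Mathiasen, Qian, and Zhivotovskiy [4] recently removed it with an improper learner. Both bounds are linear in the dimension. The parameter counting of Goldberg and Jerrum [5], where it applies, gives a dimension bound of order at least $k$. Later PAC analyses of recognition concern other problems, such as locating a known model [6] or learning from simple relations over the image [7].

The closest mathematical work concerns convex hulls, whose entropy was bounded by Ball and Pajor, by Carl, and by van der Vaart and Wellner (see [8]). Chaining with these bounds gives a sample size free of $k$, but of order $1/(\alpha\nu)^2$. Alon *et al.* [9] used discrepancy to bound a margin dimension of convex hulls, and Siegel and Xu [10] proved sharp entropy lower bounds for hulls of ridge functions. Hu *et al.* [11] showed that the masses a measure gives to geometric ranges are learnable. An integral of entropy over scales, like the sum in Lemma 4, appears for online regression in [12].

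We know of no earlier bound for Edelman's problem that is both sublinear in $k$ and nearly linear in $1/\nu$, and of no matching lower bound.

## II. Recognition of 3-D Objects: Theoretical Sample Size

### A. Formulation and Results

An *object* is a list $X=(x_1,\dots,x_k)$ of points of $\mathbb R^3$, with repetitions allowed. A *view* is an affine map $T:\mathbb R^3\to\mathbb R^2$. This includes the views of [1], which are the linear maps of rank two. Neither objects nor views are assumed bounded.

A *retina* consists of points $p_1,\dots,p_n\in\mathbb R^2$. A *blur* is a nonincreasing function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=\phi(0+)=1$ and $\phi(\infty)=0$, for example a Gaussian. The image $V_X(T)\in[0,1]^n$ has coordinates

$$V_X(T)_a=\frac1k\sum_{j=1}^k\phi(|Tx_j-p_a|).\tag{2}$$

Division by $k$ sets the intensity bound, which is suppressed in (1), equal to one. For unnormalized intensities, replace $\nu$ by $\nu/k$ both in (1) and below.

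We consider four problems. The first two are those of [1], with the metric used for free products in [2].

- **(C)** The input is $T$. The hypothesis outputs the $2k$ coordinates of $Tx_1,\dots,Tx_k$, clipped to $[0,1]$. The loss is the mean absolute difference from a label in $[0,1]^{2k}$.
- **(N)** The input is $T$ and the output is $V_X(T)$. The loss is the mean absolute difference from a label in $[0,1]^n$.
- **(M)** This is (N) with the loss given by any metric $\rho$ satisfying $\rho(v,v')\le\|v-v'\|_\infty$.
- **(U)** The pose is unknown. The input is an image $v$, and the output is the fuzzy indicator $\psi(\inf_{T\in\mathcal T}\rho(V_X(T),v))$. The loss is the absolute difference from a label in $[0,1]$. Here $\rho$ is as in (M), and $\psi:[0,1]\to[0,1]$ is 1-Lipschitz. The nonempty set $\mathcal T$ of allowed views is defined by a Boolean condition on the signs of at most $n+10$ polynomials of degree at most four.

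Put $\kappa=1$ in (C), and $\kappa=\min\{k^{1/3},\nu^{-1/2}\}$ otherwise. The letters $C,c$ denote positive constants that may change from line to line. They are absolute in the upper bounds and may depend on $\phi$ in the lower bounds.

**Theorem 1:** Let $n_*=1$ in (C) and (N), and $n_*=n$ in (M) and (U). For every retina and blur, uniform convergence holds once

$$m\ge\frac C{\alpha^2\nu}\left(\Gamma+\log\frac1\delta\right),\qquad \Gamma=\kappa\log^2(2\kappa)+\log^3(2\kappa)\log\frac{2n_*}\nu .$$

**Theorem 2:** In (C) and (N), for every retina and blur, an improper rule learns from

$$m\ge\frac C{\alpha^2\nu}\left(\kappa+\log\frac1\delta\right)$$

examples.

**Theorem 3:** For every blur there is $c>0$ such that the following hold for all $k,n$ and all $\alpha,\nu,\delta\le c$, even if views are linear of rank two.

1. In (C), and in (N) for some retina of $n$ receptors, learning requires $c(\kappa+\log(1/\delta))/(\alpha^2\nu)$ examples.
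2. In (N), for some retina of $n$ receptors, uniform convergence requires $c(\kappa+\log(1/\nu)+\log(1/\delta))/(\alpha^2\nu)$ examples.
3. In (U), let $\rho$ be the maximum distance and $\psi(t)=1-t$. If $\kappa\ge1/c$ and $n\ge\kappa^3$, then for some retina and some finite $\mathcal T$, learning requires $c\kappa/(\alpha^2\nu)$ examples.

### B. Geometric Tools

A *range* is a set $\{P>0\}$ or $\{P\ge0\}$, where $P$ is a polynomial of degree at most two on $\mathbb R^3$. Let $\mu_X(R)$ be the fraction of the points of $X$ that lie in $R$.

Each coordinate (2) is the average over $X$ of a function $g:\mathbb R^3\to[0,1]$ whose level sets $\{g>u\}$, $0<u<1$, are ranges. Each coordinate in (C) has the same form with $k=1$. We use the following published facts.

**F1** (sign counting; see [13], and [5] for its use in learning). Any $M$ polynomials of bounded degree in $q$ variables have at most $(CM)^q$ sign vectors. If the polynomials also involve at most ten further variables $\omega$, then the *set* of sign vectors obtained by varying $\omega$ takes at most $(2M)^{Cq}$ values as the first $q$ variables vary.

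The second statement follows from ten applications of Collins's projection. These give $(2M)^C$ polynomials of bounded degree, and the set is constant on each connected component of each of their sign conditions.

**F2** (Haussler's packing lemma [14, Lemma 5.14]). If a set system has $O(M^3)$ traces on any $M$ elements, then under any probability measure, every subfamily with pairwise symmetric differences at least $t$ has $O(t^{-3})$ members, for $0<t\le1$.

**F3** (Matoušek, Welzl, and Wernisch [15]). For $0<\gamma\le1$, every object $X$ has an approximation $X'$ with $O(\gamma^{-3/2}\log(2/\gamma))$ points such that $|\mu_X(R)-\mu_{X'}(R)|\le\gamma$ for all ranges $R$. This is the standard consequence, by repeated halving, of the discrepancy bound $O(s^{1/3}\sqrt{\log s})$ for $s$ points under a cubic dual shatter function [14, Theorem 5.4].

**F4** (the net theorem of Haussler and Welzl [16]). For $0<\gamma\le1$, every $X'$ has a sublist $J$ of $O(\gamma^{-1}\log(2/\gamma))$ points such that any two ranges agreeing on $J$ differ in $\mu_{X'}$-measure by at most $\gamma$.

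### C. Learnability Analysis

The next two lemmas concern (M) and (U). With $n=1$ they cover one coordinate of (N). With $k=n=1$, the same proofs cover one coordinate of (C).

**Lemma 1:** For $0<\gamma\le1/4$, put

$$s=\min\{k,\gamma^{-3/2}\log(2/\gamma)\},\qquad j=\min\{k,\gamma^{-1}\log(2/\gamma)\}.$$

Given $N$ examples, the objects can be divided into at most $\exp(Cs\log 2s+Cj\log(2Nn/\gamma))$ classes, within each of which the losses on every one of these examples differ by at most $\gamma$.

*Proof:* Let $h=\lceil5/\gamma\rceil$. The average of $g$ over $X$ is within $1/h$ of $h^{-1}\sum_{l=1}^{h-1}\mu_X(\{g>l/h\})$. Thus a view determines a list of at most $nh$ ranges whose measures fix the image to within $1/h$.

Apply F3 and F4 with accuracy $1/h$, taking $X'=X$ if that is shorter. This gives $J_X\subseteq X'$ of sizes $O(j)$ and $O(s)$. Index $X'$ so that $J_X$ comes first, and record two things:

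- (a) The two sizes, and the family of index sets cut out of $X'$ by ranges.
- (b) In (M), for each of the $N$ views, the list of traces of its ranges on $J_X$. In (U), the set of all such lists as $T$ runs over $\mathcal T$.

By F1, with $\omega$ the ten coefficients of a quadratic, record (a) has at most $\exp(Cs\log2s)$ values. Record (b) depends on the signs of the polynomials $|Tx-p_a|^2-r_l^2$ for $x\in J_X$, where $r_l$ is the radius of the $l$th level set of $\phi$. In (U), we add the polynomials defining $\mathcal T$ and take $\omega=T$. By F1, record (b) has at most $(2Nn/\gamma)^{Cj}$ values.

Let $X$ and $Y$ have equal records. Suppose that a range $R$ has the same trace on $J_X$ as a range $\tilde R$ has on $J_Y$. By (a), some range $R'$ cuts the same index set out of $X'$ as $\tilde R$ cuts out of $Y'$. Then $R$ and $R'$ agree on $J_X$, so

$$|\mu_{X'}(R)-\mu_{Y'}(\tilde R)|=|\mu_{X'}(R)-\mu_{X'}(R')|\le1/h .$$

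Hence $|\mu_X(R)-\mu_Y(\tilde R)|\le3/h$, and equal lists of traces give images within $5/h\le\gamma$ in every coordinate. This settles (M). In (U), each allowed image of either object is within $\gamma$ of an allowed image of the other, so the two infima differ by at most $\gamma$. ∎

Write $\mathcal N(t,\mathcal A,Q)$ for the covering number of $\mathcal A$ at radius $t$ in $L_2(Q)$, and $Q\ell$ for the mean of $\ell$ under $Q$.

**Lemma 2:** Let $Q$ be a finitely supported distribution on examples, and let $\nu\le r\le1$. If $\mathcal A$ is the set of loss functions $\ell$ of objects with $Q\ell\le r$, then

$$\int_0^{\sqrt r}\sqrt{\log\mathcal N(t,\mathcal A,Q)}\,dt\le C\sqrt{r\Gamma}.$$

*Proof:* Put $\gamma=\frac14\max\{t,t^2/r\}$. Consider $M\ge2$ members of $\mathcal A$, any two of which differ by more than $\gamma$ on a set of measure exceeding $t^2/2$. With positive probability, $N=\lceil4t^{-2}\log M\rceil$ random examples witness such a difference for every pair. Lemma 1 then bounds $M$. Since $Cj\log\log M\le\frac12\log M+Cj\log(2Cj)$, we obtain

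$$\log M\le Cs\log2s+Cj\log(2n/t).\tag{3}$$

Take a maximal family of this kind. Every $\ell\in\mathcal A$ is within $\gamma$ of some member $\ell'$ outside a set of measure $t^2/2$. Also $Q|\ell-\ell'|\le2r$. Therefore

$$Q(\ell-\ell')^2\le t^2/2+\min\{\gamma^2,2r\gamma\}\le t^2,$$

so (3) bounds $\log\mathcal N(t,\mathcal A,Q)$.

Substitute $t=u\sqrt r$ and write $\lambda=\log(2/u)$. Then $4\gamma\ge\max\{u\sqrt\nu,u^2\}$. For either value of the minimum defining $\kappa$, it follows that

$$s\log2s\le C\lambda^2\min\{u^{-3},(\kappa/u)^{3/2}\},\qquad j\le C\lambda\min\{u^{-2},\kappa^3/u\}.$$

Moreover, $\log(2n/t)\le\log(2n/\nu)+\lambda$. Splitting the integrals at $u=1/\kappa$ and $u=\kappa^{-3}$, respectively, gives

$$\int_0^1\sqrt{s\log2s}\,du\le C\sqrt\kappa\log2\kappa,$$

$$\int_0^1\sqrt{j\log(2n/t)}\,du\le C\log^{3/2}(2\kappa)\sqrt{\log(2n/\nu)}+C\log^2(2\kappa).$$

Both are at most $C\sqrt\Gamma$. ∎

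*Proof of Theorem 1:* Begin with a class covered by Lemma 2. For $r\ge\nu$, let $Z(r)$ be the supremum of $|\widehat{er}-er|$ over objects with $er\le r$, or zero if there are none. These objects have training error at most $\min\{1,r+Z(r)\}$. Symmetrization, Dudley's entropy integral [8], Lemma 2, and Jensen's inequality give

$$\mathbb EZ(r)\le C\sqrt{\Gamma(r+\mathbb EZ(r))/m}.$$

Thus $\mathbb EZ(r)\le C\sqrt{\Gamma r/m}+C\Gamma/m$. The losses involved have variance at most $r$. By Bousquet's inequality [17], with probability at least $1-e^{-x}$,

$$Z(r)\le2\,\mathbb EZ(r)+\sqrt{\frac{2rx}m}+\frac{2x}m\le\frac{\alpha r}8+\frac{C(\Gamma+x)}{\alpha m}.$$

Apply this to $r_i=2^i\nu$, $i\ge0$, with $x+i+1$ in place of $x$. The assumed sample size makes $C(i+1)/(\alpha m)\le\alpha r_i/8$. Every object has an index $i$ with $er\le r_i\le\nu+2er$. Hence there is a random variable $\Xi\ge0$, with $\Pr(\Xi>x)\le e^{-x}$, such that all objects satisfy

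$$|\widehat{er}-er|\le\frac\alpha2(\nu+er)+\frac{C(\Gamma+\Xi)}{\alpha m}.\tag{4}$$

In particular, $\mathbb Ee^{\Xi/2}\le2$.

For (C) and (N), average (4) over the coordinates. By convexity, the averaged $\Xi$ still satisfies $\mathbb Ee^{\Xi/2}\le2$.

In all four problems, therefore, $\Xi\le2\log(2/\delta)$ with probability at least $1-\delta$. The last term of (4) is then at most $\alpha\nu/2$. ∎

## III. Recognition of 3-D Objects: An Optimal Learning Rule

### A. Complexity of a Single Coordinate

Let $\mathcal F$ be the class of functions of $T$ given by one coordinate of (N). For a coordinate of (C), read $k=1$ in this subsection. Define

$$H(t)=\begin{cases}t^{-3/2},&t\ge k^{-2/3},\\ k\,(1+\log(t^{-3/2}/k)),&t<k^{-2/3}.\end{cases}$$

**Lemma 3:** For all $Q$ and $t>0$, $\log\mathcal N(t,\mathcal F,Q)\le CH(t)$.

*Proof:* Let $\mathcal G=\{g_x:x\in\mathbb R^3\}$ be the single-feature class. By F1, the subgraphs $\{(T,u):g_x(T)>u\}$, with $0<u<1$, have $O(M^3)$ traces on $M$ elements. Apply F2 to the product of $Q$ and Lebesgue measure. Since $\|g-g'\|_2^2\le\|g-g'\|_1$, we get $\mathcal N(t,\mathcal G,Q)\le Ct^{-6}$ for $t\le1$.

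If a class bounded by one has $L_2$ covering numbers $O(t^{-V})$, its convex hull has entropy $O(t^{-2V/(V+2)})$ [8, Theorem 2.6.9]. Taking $V=6$ proves the first case.

For $t<k^{-2/3}$, we use Maurey's sampling argument at several scales. Put $\tau=t\sqrt k/7$ and $L=\lfloor\log_2k\rfloor$. For $0\le l\le L$, take a net of $\mathcal G$ with radius $\tau2^{-l}$ and size $M_l\le C64^l\tau^{-6}$. Following nearest points from the finest net to the coarsest writes each $g$ as $v_0+\dots+v_L$ plus a remainder of norm at most $2\tau/k$. Here $v_l$ takes at most $M_l$ values, and $\|v_l\|_2\le2\tau2^{-l}$ for $l\ge1$.

Let $k_l=\lceil k2^{-l}\rceil$. For $l\ge1$, independent sampling shows that an average of vectors $v_l$ is within $2\tau2^{-l}/\sqrt{k_l}$ of an average of $k_l$ of them. Keep the average of the $k$ vectors $v_0$ exactly. The total error is at most $7\tau/\sqrt k=t$, and the logarithm of the number of approximants is at most

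$$\sum_{l=0}^Lk_l\log(e+eM_l/k_l)\le Ck\log(e\tau^{-6}/k)\le CH(t).\qquad∎$$

**Lemma 4:** Fix views $T_i$, labels $y_i\in[0,1]$, and numbers $e_i\ge0$, for $i\le N$. For independent uniform signs $\varepsilon_i$,

$$\mathbb E\sup_{f\in\mathcal F}\sum_i\varepsilon_i\min\{|f(T_i)-y_i|,e_i\}\le C\sqrt{\kappa\Big(\nu N+\sum_ie_i\Big)}.$$

*Proof:* We may assume $e_i\le1$. Let $\gamma_l=2^l\nu$. Put $I_0=\{i:e_i\le\nu\}$ and $I_l=\{i:\gamma_{l-1}<e_i\le\gamma_l\}$ for $l\ge1$.

We have $H(ut)\le u^{-3/2}H(t)$ for $u\le1$. Dudley's integral therefore bounds the contribution of $I_l$ by

$$C\sqrt{|I_l|}\int_0^{\gamma_l}\sqrt{H(t)}\,dt\le C\sqrt{|I_l|\gamma_l}\,\sqrt{\gamma_lH(\gamma_l)}.$$

Since $\sum_l|I_l|\gamma_l\le\nu N+2\sum_ie_i$, by the Cauchy–Schwarz inequality it suffices to show that $\sum_l\gamma_lH(\gamma_l)\le C\kappa$.

Each term is at most $\gamma_l^{-1/2}$. Hence the whole sum is $O(\nu^{-1/2})$, and the terms with $\gamma_l\ge k^{-2/3}$ total $O(k^{1/3})$. A term with $\gamma_l=uk^{-2/3}$, $u<1$, equals $k^{1/3}u(1+\frac32\log(1/u))$. These terms also total $O(k^{1/3})$. ∎

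### B. The Rule and Its Analysis

The next proof borrows from [4] the idea of fitting a random half of the sample and comparing the two halves locally. The truncation levels $e_i$ take the place of their edge counts on the Boolean cube.

**Lemma 5:** In (C) and (N), for $0<\eta\le1/2$, there is a rule $S\mapsto g_S$, independent of the order of $S$, with the following property. For every sample $S=(\xi_1,\dots,\xi_N)$ and every hypothesis $f$,

$$\sum_i\ell(g_{S_{-i}},\xi_i)\le(1+\eta)\sum_i\ell(f,\xi_i)+4\eta\nu N+C\kappa/\eta,$$

where $\ell$ is the loss and $S_{-i}$ omits $\xi_i$.

*Proof:* It suffices to treat one coordinate and then average. Round the labels to a finite grid of mesh at most $\eta\nu$, at a total cost of at most $3\eta\nu N$. Fix the $N$ views, and let $L(y)=\inf_f\sum_i|f(T_i)-y_i|$. By passing to the closure of the set of vectors $(f(T_i))_i$, we may assume that all such infima are attained.

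We seek predictions $a_i(y_{-i})\in[0,1]$ such that, for every grid vector $y$,

$$\sum_i|a_i-y_i|\le(1+\eta)L(y)+\eta\nu N+C\kappa/\eta.\tag{5}$$

The prediction rules form a compact convex set, on which the left side is convex and continuous. By the minimax theorem, it suffices to achieve (5) in expectation under each given distribution of $y$.

Let $a_i$ be a conditional median of $y_i$ given $y_{-i}$, and put

$$b_i=\mathbb E[\,|y_i-a_i|\mid y_{-i}],\qquad e_i=|y_i-a_i|+2b_i,\qquad B=\sum_i\mathbb Eb_i.$$

For every number $z$ determined by $y_{-i}$,

$$\mathbb E[\min\{|z-y_i|,e_i\}\mid y_{-i}]\ge b_i.\tag{6}$$

Indeed, if $|z-a_i|\le2b_i$, the minimum equals $|z-y_i|$, and a median minimizes expected distance. Otherwise, with conditional probability at least $1/2$, the point $a_i$ lies between $y_i$ and $z$. On that event both arguments of the minimum are at least $2b_i$.

Draw signs $\varepsilon_i$ independently of $y$. Let $\hat f$ minimize the loss on $I=\{i:\varepsilon_i=-1\}$, using only the labels in $I$. Its expected loss on $I$ is at most $\mathbb EL(y)/2$. By (6),

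$$\frac B2\le\mathbb E\sum_{i\notin I}\min\{|\hat f(T_i)-y_i|,e_i\}\le\frac{\mathbb EL(y)}2+\mathbb E\sup_f\sum_i\varepsilon_i\min\{|f(T_i)-y_i|,e_i\}.$$

Since $\mathbb E\sum_ie_i=3B$, Lemma 4 and Jensen's inequality yield

$$B\le\mathbb EL(y)+C\sqrt{\kappa(B+\nu N)}\le\mathbb EL(y)+\frac\eta2(B+\nu N)+\frac{C\kappa}\eta .$$

Rearranging proves (5).

Finally, fix such predictions for each ordered list of views. Given $N-1$ examples and a query view, average the prediction for the query over all orderings of the $N$ views. Convexity preserves (5). ∎

To obtain high confidence we use suffix averaging, due to Aden-Ali *et al.* [18] and adapted to the agnostic case in [4].

```
begin LEARN-AVERAGE;
  1) h ← ⌊m/2⌋;  η ← cα;
  2) for t = h+1, ..., 2h, let g_t be the rule of Lemma 5
     applied to the first t−1 examples;
  3) return the mean g of these h functions.
end
```

*Proof of Theorem 2:* Let $\lambda=\log(4/\delta)$. Suppose that $W_t\in[0,1]$ is an adapted sequence with conditional means $w_t$. The conditional expectation of $e^{\pm\eta W_t}$ is at most $e^{(\pm\eta+\eta^2)w_t}$. By Markov's inequality, each of

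$$\sum W_t\le(1+\eta)\sum w_t+\frac\lambda\eta,\qquad(1-\eta)\sum w_t\le\sum W_t+\frac\lambda\eta\tag{7}$$

holds with probability at least $1-\delta/4$.

Fix $f$ with $er(f)\le opt+\eta\nu$. For $h<t\le2h$, put $U_t=\ell(g_t,\xi_t)$ and $U'_t=\ell(f,\xi_t)$. In forward time, their conditional means are $er(g_t)$ and $er(f)$.

In backward time, condition on the multiset of the first $t$ examples and on all later examples. Then $\xi_t$ is uniform in that multiset. Both sequences are adapted to this reverse filtration, because the rule ignores order. By Lemma 5, their backward conditional means satisfy

$$u_t\le(1+\eta)u'_t+4\eta\nu+C\kappa/(\eta h).$$

Use (7) to pass from $\sum er(g_t)$ to $\sum U_t$, and from there to $\sum u_t$. Use it twice more to pass from $\sum u'_t$ to $\sum U'_t$, and from there to $h\,er(f)$. By convexity of the loss, with probability at least $1-\delta$,

$$er(g)\le\frac1h\sum_t er(g_t)\le(1+C\eta)\,opt+C\eta\nu+\frac{C(\kappa+\lambda)}{\eta m}.$$

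For $\eta=c\alpha$ with $c$ small, and the stated $m$, this is at most $opt+\alpha(\nu+opt)$. ∎

## IV. Recognition of 3-D Objects: Lower Bounds

### A. From Shattering to Sample Size

For $w\le1$, a *$(d,w,\theta)$-cube* consists of distinct inputs $z_1,\dots,z_d$, levels $t_i$, and hypotheses $f_\sigma$ indexed by $\sigma\in\{\pm1\}^d$, such that every coordinate $y$ of $f_\sigma(z_i)$ satisfies

$$\theta w\le\sigma_i(y-t_i)\le w/2 .$$

A *blank* is a further input at which all coordinates of all the $f_\sigma$ are at most $\alpha\nu$. The upper bound $w/2$ is what keeps $opt$ small in the following application of Assouad's method. The testing inequalities used here can be found in [19].

**Lemma 6:** Suppose that there is a $(d,w,\theta)$-cube with a blank and with $w\ge\nu$. There is $c=c(\theta)>0$ such that, for $\alpha,\delta\le c$, learning requires $m\ge cdw/(\alpha^2\nu)$. If $d=w=1$, it requires $m\ge c\log(1/\delta)/(\alpha^2\nu)$.

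*Proof:* Choose intervals $J_i\subseteq[0,1]$ of length $w$ that contain $t_i$ and all coordinates of all $f_\sigma(z_i)$. Put $\eta=24\alpha/\theta\le1/2$.

The distribution $D_\sigma$ gives mass $\nu/(dw)$ to each $z_i$. There, all label coordinates equal the upper end of $J_i$ with probability $(1+\eta\sigma_i)/2$, and otherwise all equal the lower end. The remaining mass goes to the blank, with label zero. Then $opt\le er(f_\sigma)\le2\nu$, so successful learning implies $er(g)-opt\le10\alpha\nu$.

Clip the coordinates of $g(z_i)$ to $J_i$, which cannot increase the error, and let $a_i$ be their mean. Put

$$Z=\frac1{dw}\sum_i\sigma_i(a_i-t_i)\in[-1,1].$$

On $J_i$ the expected loss is affine with slope $-\eta\sigma_i$. Hence

$$er(g)-er(f_\sigma)\ge\nu\eta(\theta-Z)-\alpha\nu,$$

and the learner fails whenever $Z\le\theta/2$.

Let $\sigma$ be uniform. Two sign vectors that differ in one place give sample distributions with Kullback–Leibler divergence at most $3m\nu\eta^2/(dw)$. Pinsker's inequality gives $\mathbb EZ\le\eta\sqrt{m\nu/(dw)}$, which is at most $\theta/4$ if $m<cdw/(\alpha^2\nu)$. Markov's inequality for $1+Z$ then gives $\Pr(Z\le\theta/2)\ge\theta/6$.

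If $d=w=1$, the Bretagnolle–Huber inequality gives $\Pr(Z\le0)\ge\frac14e^{-3m\nu\eta^2}$, which proves the second claim. ∎

### B. Objects That Are Hard to Learn

We need one more published result.

**F5** (Mendelson and Vershynin [20]). Let $0<t<1$, and let the points of $\mathcal A\subseteq[0,1]^N$ have pairwise Euclidean distances at least $t\sqrt N$. Then there are at least $c\log|\mathcal A|/\log(2/t)$ coordinates, with levels $t_i$, such that every sign pattern $\sigma$ on them has some $a\in\mathcal A$ with $\sigma_i(a_i-t_i)\ge ct$ on all of them.

**Lemma 7:** For every $n$ and every integer $2\le r\le ck^{1/3}$, problem (N) on some retina of $n$ receptors has a $(d,w,\theta)$-cube with a blank. Here $cr^3\le d\le r^3$, $w\ge r^{-2}$, and $\theta$ depends only on $\phi$. All views used are linear of rank two.

*Proof:* The first step is in the spirit of the Fourier method for discrepancy lower bounds [14].

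*Step 1: Measurements by slabs.* Extend $\phi$ evenly and set $\Delta(t)=\phi(t+1)-\phi(t)$. Then $|\Delta|\le1$ and $\sum_{l\in\mathbb Z}|\Delta(t+l)|\le2$. Thus $\Delta$ is a nonzero element of $L_1\cap L_2$, and its Fourier transform is continuous, with even modulus. Choose an integer $a\ge1$ and $\tau_0\ge2\pi/a$ such that $|\hat\Delta|\ge c$ on $[\tau_0,\tau_0+2\pi/a]$.

Let $G=\{a,2a,\dots,ra\}^3$. For $\zeta\in[0,1]^2\times\mathbb R$, define

$$\lambda_\zeta(x)=\zeta_1x^{(1)}+\zeta_2x^{(2)}+x^{(3)}+\zeta_3,\qquad A_\zeta=(\Delta(\lambda_\zeta(x)))_{x\in G}.$$

Summing along each of the $r^2$ vertical columns of $G$ gives $|A_\zeta|^2\le2r^2$.

For every $u\in\mathbb R^G$,

$$\int\langle A_\zeta,u\rangle^2\,d\zeta\ge c_1|u|^2,\tag{8}$$

where $c_1>0$ depends only on $\phi$. To see this, apply Plancherel's theorem in $\zeta_3$. Restrict the frequency $\tau$ to $[\tau_0,\tau_0+2\pi/a]$, and restrict $\zeta_1,\zeta_2$ to $[0,2\pi/(a\tau)]$. The variable $\omega=(\tau\zeta_1,\tau\zeta_2,\tau)$ then runs over a period cell of $\sum_xu_xe^{i\langle\omega,x\rangle}$, with Jacobian bounded above and below. Orthogonality gives (8).

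*Step 2: A large determinant.* Let $E\subset\mathbb R^G$ be a subspace of dimension at most $r^3/2$. Summing (8) over an orthonormal basis of $E^\perp$ gives

$$\int\operatorname{dist}(A_\zeta,E)^2\,d\zeta\ge c_1r^3/2.$$

The region $|\zeta_3|>3ar+C$ contributes at most $r^3\int_{|t|>C}\Delta^2\le c_1r^3/4$, for $C$ large. The remaining region has measure $O(r)$. Hence $\operatorname{dist}(A_\zeta,E)\ge cr$ on a set of positive measure.

Choose $N=\lceil r^3/2\rceil$ rows $A_\zeta$ successively, each at distance at least $cr$ from the span of its predecessors. We may require $\phi$ to be continuous at all the numbers $\lambda_\zeta(x)$ and $\lambda_\zeta(x)+1$, since this excludes only a null set.

The Gram determinant of these rows is at least $(cr)^{2N}$, and there are at most $4^N$ maximal minors. By the Cauchy–Binet formula, some set $G'$ of $N$ columns gives a square matrix $A$ with

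$$|\det A|\ge(cr)^N,\qquad\sum_{i,x}A_{ix}^2\le2r^2N.$$

*Step 3: Many separated vectors in one box.* Let $W$ be a large integer, depending only on $\phi$. By Markov's inequality, at least half of $[-W,W]^N$ satisfies $|Au|\le2Wr\sqrt N$. The image of this part under $A$ has volume at least $(cWr)^N$.

Unbiased random rounding shows that each point of this image is within $r\sqrt N$ of some $Au$ with $u\in\{-W,\dots,W\}^N$ and $|Au|\le3Wr\sqrt N$. Take a maximal $r\sqrt N$-separated set of such vectors $Au$. The balls of radius $2r\sqrt N$ about them cover the image.

A ball of radius $t\sqrt N$ has volume at most $(t\sqrt{2\pi e})^N$. The separated set therefore has at least $(cW)^N$ members, with $c$ independent of $W$. The same volume bound shows that it meets at most $17^N$ cells of a cubic grid of side $Wr$. For $W$ large, one cell contains at least $2^N$ of its members.

Rescale this cell to $[0,1]^N$ and apply F5 with $t=1/W$. We obtain $d\ge cN$ rows, levels $t_i$, and integer vectors $u^\sigma\in[-W,W]^N$ with

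$$cWr\le\sigma_i((Au^\sigma)_i-t_i)\le Wr.\tag{9}$$

*Step 4: Realization by objects.* Since $r\le ck^{1/3}$, we have $b=\lfloor k/(2WN)\rfloor\ge1$. Let $R$ be large and let $e_3=(0,0,1)$. For each $x\in G'$, the object $X_\sigma$ has $b(W-u^\sigma_x)$ features at $x+Re_3$ and $b(W+u^\sigma_x)$ features at $x+(R+1)e_3$. The number of remaining features does not depend on $\sigma$. Put them at a fixed one of these locations.

Place the $n$ receptors within $1/R$ of $(R,0)$. To each selected $\zeta$ associate the rank-two view

$$T_\zeta=\begin{pmatrix}\zeta_1&\zeta_2&1+\zeta_3/R\\1/R&0&0\end{pmatrix}.$$

As $R\to\infty$, we have $T_\zeta(x+Re_3)-(R,0)\to(\lambda_\zeta(x),0)$. Every coordinate of $V_{X_\sigma}(T_\zeta)$ thus tends to $(b/k)(Au^\sigma)_\zeta$ plus a number independent of $\sigma$.

Put $w=4bWr/k$, so that $r^{-2}\le w\le4r^{-2}\le1$. For large $R$, (9) gives the required cube. A sufficiently large multiple of a generic linear view sends every feature far from the retina and serves as a blank. ∎

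*Proof of Theorem 3:*

*Part 1.* Both (C) and (N) have a $(1,1,1/4)$-cube with a blank. Use one view and two objects, each concentrated at one nonzero point. In (C), let them project to $(1,1)$ and $(0,0)$, and take a very small multiple of the view as the blank. In (N), cluster the receptors tightly, let one object project onto the cluster and the other far away, and take the blank as in Lemma 7. Lemma 6 gives the $\log(1/\delta)$ term, which also covers bounded $\kappa$.

For large $\kappa$, apply Lemma 7 with $r=\lfloor c\kappa\rfloor$. Then $w\ge r^{-2}\ge\nu$ and $dw\ge c\kappa$, so Lemma 6 gives the $\kappa$ term. Use the retina that gives the larger bound.

*Part 2.* Uniform convergence implies learning, so only the $\log(1/\nu)$ term remains. Take $N=\lfloor1/\nu\rfloor$ pairwise nonparallel vectors $x_i$, and concentrate object $i$ at $x_i$. Cluster the receptors near the origin. Let example $i$ have label zero, and as its view a large multiple of the projection along $x_i$. The loss of object $i$ on example $l$ can then be made arbitrarily close to $\mathbf 1\{i=l\}$.

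Let $D_i$ give example $i$ mass $(1+C\alpha)/N$ and spread the rest evenly. For $C$ large, uniform convergence forces object $i$ to have the largest training error, and so identifies $i$. Each $D_i$ has divergence $O(\alpha^2/N)$ from the uniform distribution. Fano's inequality gives $m\ge cN\log N/\alpha^2$.

*Part 3.* Apply Lemma 7 with one receptor $p$, with $k'=\lfloor k/2\rfloor$ features, and with $r=\lfloor c\kappa\rfloor$. Call the views $T_1,\dots,T_d$ and the responses $y_{\sigma i}$. Let $\mathcal T=\{T_1,\dots,T_d\}$, which is defined by $d\le n-2$ quadratic polynomials. Put $\beta=k'/k\in[1/3,1/2]$.

Add $k-k'$ features to every object, all at one distant generic point $x_*$. The points $q_i=T_ix_*$ are then far from one another, from $p$, and from all other projected features. Place receptors at the $q_i$, and put the remaining receptors far from all projected features.

Up to an arbitrarily small error, the image of object $\sigma$ in view $T_l$ equals $\beta y_{\sigma l}$ at $p$, equals $1-\beta$ at $q_l$, and vanishes elsewhere. Let $v_i$ equal $1-\beta$ at $q_i$ and vanish elsewhere. Up to the same error, its distance from that image is $\beta y_{\sigma i}\le1/2$ if $l=i$, and is at least $1/2$ otherwise.

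The recognizer's output at $v_i$ is therefore arbitrarily close to $1-\beta y_{\sigma i}$. After reversing signs, this is a $(d,w,\theta/4)$-cube. An image equal to one at a remote receptor is a blank. Lemma 6 completes the proof. ∎

## V. Discussion

For the two problems of [1], the worst-case number of examples needed for learning is now known up to a constant factor, for each fixed blur and small $\alpha,\nu,\delta$. Giving up correspondence raises the effective dimension from $1$ to $\min\{k^{1/3},\nu^{-1/2}\}$. The number of receptors does not enter this bound. It enters only logarithmically in the bounds for other metrics and for unknown pose.

The results have several limits. The rule of Section III is improper, and no claim is made about its running time. Minimizing the training error returns an actual object, at the sample size of Theorem 1. For uniform convergence in (N), a factor of at most $O(\log^3 2\kappa)$ separates the upper and lower bounds. Problem (U) covers Lipschitz indicators and not sharp thresholds. Finally, the lower bounds use specially placed receptors and nearly degenerate linear views. Rigid rotations or an evenly spaced retina may require fewer examples, and the exponent for those cases is not determined here.
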